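# Compressing the Approximation Nodes of Acyclic Reliability Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial compilation keeps the $k$ trainable variables of a query in a circuit and replaces the rest by approximate model counts. This can leave $2^k$ constants to compute and store. We ask how much information these constants contain. We consider source–target reliability in directed networks with independent arcs, where no trainable arc lies on a directed cycle. For these queries, we show that all $2^k$ constants, however small, can be recovered within a factor $1+\varepsilon$ from a summary of $\mathrm{poly}(k,1/\varepsilon,\log N)$ bits, where $N$ is the size of the network. The summary is built in randomized polynomial time and decoded in time polynomial in its own length, so the network can be discarded before training. In contrast, $2^{\Omega(k)}$ bits can be necessary for the exact constants, for relative approximations of their complements, or when one known variable may control two arcs.

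**Keywords:** Partial Compilation · Network Reliability · Approximate Model Counting

## 1 Introduction

When only some parameters of a probabilistic model are unknown, most of the model stays fixed during training. Dierckx, Dubray and Nijssen [9] exploit this by *partial compilation*. Their compiler stops at every subformula without trainable variables and inserts an *approximation node*, a constant that is correct up to a relative error. Network reliability is one of their two applications. If the compiler branches on the $k$ trainable variables first, there is one constant for each of the $2^k$ assignments.

The learner thus has two obvious options: keep a table of exponential size, or keep the whole model and count again at each step. Is either necessary? For additive error the answer is no, because a few random samples of the known part suffice. Relative error, the guarantee used in [9], is harder. A connection may need many unlikely events at once, and which events it needs depends on the assignment.

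We show that a small summary nevertheless exists for reliability queries with independent arcs, provided that no trainable arc lies on a directed cycle. This includes all acyclic networks, without any bound on width, depth or degree. The summary consists of $O(k^2)$ approximate counts and polynomially many small Boolean tables. The size of the network enters only through the number of bits needed to write the counts. The degree of the polynomial is large, so the result is a complexity bound and not yet a practical compiler. We also show that the same networks admit no such summary for the probability of *disconnection*.

## 2 Related Work

A single reliability can be approximated in polynomial time. For acyclic networks, this was shown by Feng and Guo [11] and by Amarilli, van Bremen and Meel [1], following the algorithm for automata of Arenas et al. [2]. Feng, Fu and Guo [10] recently handled all directed networks, in time $\tilde O(|V||E|\varepsilon^{-2})$. We use their algorithm during preprocessing. These methods reuse samples within one run, but they treat one parameter vector at a time and need access to the network. Sparse backbones [8] reduce the number of edges, but their size still depends on the number of vertices. Exact compilation of acyclic reachability into d-DNNF can require exponential size [15].

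The closest models to ours are *dynamic sketching* [3] and *provisioning* [4], studied by Assadi, Khanna, Li and Tannen. There, a large deterministic graph or database is compressed so that a query can be answered under all settings of a few variable parts. In our problem the fixed part is random, and the answers can be exponentially small probabilities. We know of no earlier summary of polynomial size with relative error for acyclic reliability.

Several tools in the proof are classical. We use the van den Berg–Kesten (BK) inequality [5] to rule out long side branches, as is done in the renewal theory of subcritical percolation [6]. We draw samples from defensive mixtures [12] and bound their worst-case contribution, as in sensitivity sampling [7]. We combine them in a product-form estimator [14]. The new ingredient is a rule that cuts a connection into pieces such that each piece can be sampled efficiently and *only adjacent pieces interact*. This is what allows the samples themselves to be discarded.

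## 3 Learning from a Summary

We first fix the setting, then construct the summary and state its guarantees.

**Problem Setting** A *network* is a directed multigraph with a source $s$ and a target $t\ne s$, whose arcs are open independently. The *known* arcs have fixed rational probabilities in $(0,1]$. The $k\ge1$ *trainable* arcs have probabilities $w\in[0,1]^k$. Let $N$ be an upper bound on the encoding length of the network, and let $P_w$ be the probability of an open path from $s$ to $t$. The *constants* of the query are $c(x)=P_x$ for $x\in\{0,1\}^k$, so that

$$P_w=\sum_{x\in\{0,1\}^k}c(x)\prod_{e}w_e^{x_e}(1-w_e)^{1-x_e}.$$

The network is *feed-forward* if no trainable arc lies on a directed cycle. Cycles of known arcs are allowed.

As in [9], $\tilde c$ is an *$\varepsilon$-approximation* of $c$ if $c/(1+\varepsilon)\le\tilde c\le(1+\varepsilon)c$. A *summary* is a bit string from which a fixed deterministic decoder answers queries without access to the network.

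**Blocks and Traces** Consider a feed-forward network. Attach a new source and a new target by known arcs of probability 1, and call them $s$ and $t$ from now on. Replace each trainable arc by a path of three arcs, of which the middle one is trainable and the other two have probability 1. This does not change $P_w$. The $n=2k+2$ new vertices are the *terminals*. Every trainable arc joins two terminals, and no terminal lies on a cycle.

Order the vertices by listing the strongly connected components topologically, with $s$ first and $t$ last. Each terminal $u$ is a component by itself, so no arc leads from a vertex $\ge u$ to a vertex $\le u$. Hence a path between distinct terminals $u$ and $v$ requires $u<v$, and it uses only arcs whose tail lies in $[u,v)$.

An *interval* is a pair $I=(u,v)$ of terminals with $u<v$. Its *block* is the set of known arcs with tail in $[u,v)$. We write $\mu_I$ for the distribution of the configuration of this block.

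For terminals $a,b$, write $a\to b$ if there is an open path of known arcs from $a$ to $b$. For a fixed $x$, write $a\leadsto b$ if there is an open path that may also use the trainable arcs with $x_e=1$. Put

$$q(a,b)=\Pr[a\to b],\qquad f(a,b)=\Pr[a\leadsto b].$$

Only $f$ depends on $x$. We have $f(a,a)=1$ and $f(s,t)=c(x)$. Disjoint blocks are independent, so

$$f(a,b)\,f(b,d)\le f(a,d)\qquad(a\le b\le d).\tag{1}$$

The *trace* of a configuration of the block of $(u,v)$ is the set of terminal pairs $u\le a<b\le v$ with $a\to b$. It takes at most $n^2$ bits. Together with $x$, it determines $\leadsto$ on the terminals in $[u,v]$.

**Checkpoints** Fix $x$ and a threshold $\eta\in(0,1)$. A set $\mathcal R$ of intervals, called the *rare* ones, is *valid* if $f\le2\eta$ on $\mathcal R$ and $f\ge\eta$ on all other intervals.

Write $a\Rightarrow b$, and call this a *leap*, if $(a,b)\in\mathcal R$ and $a\leadsto b$. A *double leap from $u$* is a pair $(a,b)$ with $u\Rightarrow a\Rightarrow b$. Double leaps are ordered by $b$, with ties broken by $a$.

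Start at $u_0=s$. While there is a double leap from $u_j$, take the first one, $(a,b)$, and set $u_{j+1}=a$. The process stops at some $u_r<t$. If $u_r\leadsto t$, we say that the configuration is *accepted* with *itinerary* $(u_0,\dots,u_r,u_{r+1})$, where $u_{r+1}=t$.

The second leap certifies the new checkpoint. When $s$ reaches $t$, a leap is unlikely to avoid the connecting path, so its starting point is likely to reach $t$ as well.

Appendix A shows that the itinerary can be verified by the following local events.

- $D(u,v)$: $u\leadsto v$, and there is no $a$ with $u\Rightarrow a\Rightarrow v$.
- $C(u,v,z)$: there is a double leap $(a,b)$ from $u$ with $b\le z$, and the first such double leap has $a=v$.
- $H(u)$: there is no double leap from $u$.

Given $x$ and $\mathcal R$, these events are determined by the traces on $(u,v)$, $(u,z)$ and $(u,t)$, respectively.

**The Summary** For an interval $I=(u,v)$, let $\mathcal P_I$ be the set of terminal pairs $u\le a<b\le v$ with $q(a,b)>0$. Let $Q_I$ be the uniform mixture of $\mu_I$ and the conditional distributions $\mu_I(\cdot\mid a\to b)$ for $(a,b)\in\mathcal P_I$. It does not depend on $x$. Its density with respect to $\mu_I$ is

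$$\rho_I=\frac1{1+|\mathcal P_I|}\Big(1+\sum_{(a,b)\in\mathcal P_I}\frac{\mathbf 1[a\to b]}{q(a,b)}\Big).\tag{2}$$

To build a *table*, draw $M$ samples $\omega_I^1,\dots,\omega_I^M$ from $Q_I$ for every interval $I$, all independently. Record the trace of each sample. For all $u<v<z$ and all $i,i'$, also record the trace of the concatenation $\omega_{uv}^i\omega_{vz}^{i'}$, which is a configuration of the block of $(u,z)$. Then discard the samples.

Besides the list of terminal pairs joined by trainable arcs, the summary contains:

1. approximations of the numbers $q(a,b)$;
2. the traces of $M_0$ independent *pilot* samples from $\mu_{st}$;
3. $J$ independent tables, independent of the pilot samples.

Given $x$, the decoder declares an interval $(a,b)$ rare if $a\leadsto b$ holds in at most a fraction $3\eta/2$ of the pilot samples. It runs Algorithm 1 on each table and returns the median.

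**Algorithm 1:** Estimating $c(x)$ from one table

```
1  foreach interval (v,z), by increasing v, and each i' ≤ M do
2      if v = s then h ← 1
3      else h ← Σ_{u<v} Σ_{i≤M} A[u,v,i] · 1[C(u,v,z) holds in ω_uv^i ω_vz^i']
4      A[v,z,i'] ← h · 1[D(v,z) holds in ω_vz^i'] / (M · ρ_vz(ω_vz^i'))
5  end
6  return Σ_{u<t} Σ_{i≤M} A[u,t,i] · 1[H(u) holds in ω_ut^i]
```

The algorithm sums over exponentially many concatenations of samples, while reading only the traces of single samples and adjacent pairs.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. For a feed-forward network, one can compute in randomized time $\mathrm{poly}(N,1/\varepsilon,1/\delta)$ a summary of*

$$O\big((k+\log(1/\delta))\,k^{19}\varepsilon^{-8}+k^2\log N\big)$$

*bits with the following property. With probability at least $1-\delta$, the decoder returns an $\varepsilon$-approximation of $c(x)$ for all $x\in\{0,1\}^k$ simultaneously. Decoding takes time polynomial in the length of the summary. (Proof in Appendix A.1.)*

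Training needs fractional parameters, and summing over all $x$ would take exponential time. This can be avoided.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. For a feed-forward network, one can compute in randomized time $\mathrm{poly}(N,1/\varepsilon,1/\delta)$ a summary whose length and decoding time are $\mathrm{poly}(k,1/\varepsilon,\log N,\log(1/\delta))$. With probability at least $1-\delta$, the decoder returns an $\varepsilon$-approximation $\tilde P_w$ of $P_w$ for all $w\in(\{0\}\cup[2^{-N},1])^k$ simultaneously, where $w$ is given in floating point. (Proof in Appendix A.2.)*

The guarantee covers all these parameter values at once, so it remains valid when the learner chooses $w$ from earlier answers.

It also gives gradients. Let $\theta_e$ be the logit of $w_e\in(0,1)$, and let $P^b$ be the value of $P_w$ with $w_e$ set to $b\in\{0,1\}$. Then $\partial P_w/\partial\theta_e=w_e(1-w_e)(P^1-P^0)$, and

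$$\Big|w_e(1-w_e)(\tilde P^1-\tilde P^0)-\frac{\partial P_w}{\partial\theta_e}\Big|\le\varepsilon\,w_e(1-w_e)(P^1+P^0)\le\varepsilon P_w.$$

The gradient error therefore shrinks with the probability of the query.

## 4 Limits of Compression

We consider three possible strengthenings of Theorem 1 and show that each is false. All counterexamples are acyclic and have $\log N=O(k)$. The bounds hold regardless of computation time. Proofs are in Appendix A.3.

**I) Can the exact values or the complements be kept?** A relative approximation of $c(x)$ says little about $1-c(x)$ when $c(x)$ is close to 1. Approximating this complement is known to be #BIS-hard [11]. For summaries, the separation is unconditional.

**Theorem 3.** *On acyclic networks with $k$ trainable arcs, summaries that yield a $\frac13$-approximation of $1-c(x)$ for every $x$ need at least $2^k-1$ bits in the worst case. The same bound therefore holds for summaries that yield every $c(x)$ exactly.*

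**II) Can known arcs share variables?** In a general probabilistic logic program, one fact may be used in several places. Two places already destroy the result.

**Theorem 4.** *Let $k$ be even. Suppose that each known arc of an acyclic network is open exactly when an associated variable is true, that these variables are independent, and that each controls at most two arcs. Summaries that yield every $c(x)$ within a factor 2 then need at least $2^{k/2}$ bits in the worst case.*

**III) Would a weighted sample be enough?** A simpler summary would list complete configurations of the known arcs, with nonnegative weights independent of $x$. It would return the total weight of those in which $s\leadsto t$. This covers every importance sampler whose samples and weights do not depend on $x$.

**Theorem 5.** *For every even $k$, there is an acyclic network with $k$ trainable and $k$ known arcs on which every such list that $\varepsilon$-approximates all the constants has at least $(3/2)^{k/2}/(1+\varepsilon)^2$ entries.*

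## 5 Conclusion

For feed-forward reliability queries, the exponentially many constants of partial compilation can be recovered, with relative error, from polynomially many bits. Both the approximation and the independence of the arcs are needed.

The summary is a data structure with a decoder, and we do not claim that it can be written as a small decomposable circuit. We have not optimized its exponents. The proof relies on blocks that do not depend on the trainable parameters, so it does not cover trainable arcs on cycles, and in particular it does not cover undirected networks. We do not know whether Theorem 1 holds for all directed networks.

## References

1. Amarilli, A., van Bremen, T., Meel, K.S.: Conjunctive queries on probabilistic graphs: The limits of approximability. In: ICDT (2024)
2. Arenas, M., Croquevielle, L.A., Jayaram, R., Riveros, C.: #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. Journal of the ACM **68**(6) (2021)
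3. Assadi, S., Khanna, S., Li, Y., Tannen, V.: Dynamic sketching for graph optimization problems with applications to cut-preserving sketches. In: FSTTCS (2015)
4. Assadi, S., Khanna, S., Li, Y., Tannen, V.: Algorithms for provisioning queries and analytics. In: ICDT (2016)
5. van den Berg, J., Kesten, H.: Inequalities with applications to percolation and reliability. Journal of Applied Probability **22**(3), 556–569 (1985)
6. Campanino, M., Chayes, J.T., Chayes, L.: Gaussian fluctuations of connectivities in the subcritical regime of percolation. Probability Theory and Related Fields **88** (1991)
7. Langberg, M., Schulman, L.J.: Universal ε-approximators for integrals. In: SODA (2010)
8. Chechik, S., Emek, Y., Patt-Shamir, B., Peleg, D.: Sparse reliable graph backbones. Information and Computation **210** (2012)
9. Dierckx, L., Dubray, A., Nijssen, S.: Parameter learning using approximate model counting. In: NeSy (2024)
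10. Feng, W., Fu, Y., Guo, H.: Approximating two-terminal network reliability. arXiv:2608.02523 (2026)
11. Feng, W., Guo, H.: An FPRAS for two terminal reliability in directed acyclic graphs. In: ICALP (2024), arXiv:2310.00938
12. Hesterberg, T.: Weighted average importance sampling and defensive mixture distributions. Technometrics **37**(2) (1995)
13. Jerrum, M.R., Valiant, L.G., Vazirani, V.V.: Random generation of combinatorial structures from a uniform distribution. Theoretical Computer Science **43** (1986)
14. Kuntz, J., Crucinio, F.R., Johansen, A.M.: Product-form estimators: Exploiting independence to scale up Monte Carlo. Statistics and Computing **32** (2022)
15. New compilation lower bounds for lineages. arXiv:2612.18629 (2026)

## A Proofs

For the next four lemmas, fix $x$ and a valid set $\mathcal R$, and write $c=c(x)$. Let $g$ be the probability that the random configuration of the known arcs is accepted.

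We use the BK inequality [5] in the following form. Let $X,Y$ be increasing events of finitely many independent bits. Let $X\circ Y$ be the event that there are two disjoint sets of bits equal to 1, one of which forces $X$ and the other $Y$. Then $\Pr[X\circ Y]\le\Pr[X]\Pr[Y]$.

**Lemma 1.** *We have $(1-n^2\eta)\,c\le g\le c$.*

*Proof.* In an accepted configuration, consecutive terminals of the itinerary are connected, so $s\leadsto t$. This gives $g\le c$.

Suppose that $s\leadsto t$ but the configuration is not accepted. Then the last checkpoint $u_r$ does not reach $t$, so $r\ge1$. By the choice of $u_r$, there is a leap $u_r\Rightarrow b$. An open path from $u_r$ to $b$ shares no vertex with an open path from $s$ to $t$, since otherwise $u_r$ would reach $t$. Hence $\{s\leadsto t\}\circ\{a\leadsto b\}$ occurs for some $(a,b)\in\mathcal R$. The BK inequality gives

$$c-g\le\sum_{(a,b)\in\mathcal R}c\,f(a,b)\le\binom n2\,2\eta\,c\le n^2\eta\,c.\qquad\square$$

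**Lemma 2.** *Let $s=u_0<u_1<\dots<u_{r+1}=t$ be terminals. A configuration is accepted with this itinerary if and only if it satisfies*

$$\bigcap_{j=0}^{r}D(u_j,u_{j+1})\;\cap\;\bigcap_{j=0}^{r-1}C(u_j,u_{j+1},u_{j+2})\;\cap\;H(u_r).\tag{3}$$

*Proof.* Assume (3). Double leaps are ordered by their last terminal, so $C(u_j,u_{j+1},u_{j+2})$ implies that the first double leap from $u_j$ has middle terminal $u_{j+1}$. The process therefore visits $u_0,\dots,u_r$. It stops there by $H(u_r)$ and accepts by $D(u_r,t)$.

Conversely, assume acceptance with this itinerary. Then $H(u_r)$ and $u_r\leadsto t$ hold, and together they imply $D(u_r,t)$. For $j<r$, let $(u_{j+1},b)$ be the first double leap from $u_j$. In particular, $u_j\leadsto u_{j+1}$. A double leap $(a,u_{j+1})$ from $u_j$ would come earlier, because $u_{j+1}<b$. So there is none, and $D(u_j,u_{j+1})$ holds.

To obtain $C(u_j,u_{j+1},u_{j+2})$, it remains to show that $b\le u_{j+2}$. If $j+1=r$, this holds because $u_{j+2}=t$. Otherwise $(u_{j+1},u_{j+2})$ is itself a double leap from $u_j$, and the first one ends no later. $\square$

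The next lemma bounds the importance weight of every sample that can contribute to the estimate. Put $K=n^2/\eta^2$.

**Lemma 3.** *On the event $D(u,v)$, we have $1/\rho_{uv}\le K f(u,v)$.*

*Proof.* Since $1+|\mathcal P_{uv}|\le n^2$, Equation (2) always gives $1/\rho_{uv}\le n^2$. If $(u,v)\notin\mathcal R$, then $f(u,v)\ge\eta$ and the claim follows.

Otherwise, take an open path from $u$ to $v$. Let $b$ be the first terminal on it with $(u,b)\in\mathcal R$, and let $a$ be the preceding terminal on the path, possibly $u$. Then $f(u,a)\ge\eta$. We have $u\Rightarrow b$ and $b\leadsto v$, so $D(u,v)$ forces $b=v$ or $(b,v)\notin\mathcal R$. In both cases $f(b,v)\ge\eta$. By (1),

$$f(u,v)\ge\eta^2f(a,b).$$

It now suffices to show that $1/\rho_{uv}\le n^2f(a,b)$. The path has no terminal strictly between $a$ and $b$, which leaves two cases.

**Case 1:** this part of the path is a single trainable arc. Then $f(a,b)=1$, and the bound $1/\rho_{uv}\le n^2$ applies.

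**Case 2:** this part consists of known arcs. Then $a\to b$, and (2) gives $1/\rho_{uv}\le n^2q(a,b)\le n^2f(a,b)$. $\square$

Let $\hat c$ be the output of Algorithm 1 with exact samples, exact values $q(a,b)$ and exact arithmetic.

**Lemma 4.** *We have $\mathbb E\,\hat c=g$ and $\operatorname{Var}\hat c\le c^2\big((1+K/M)^n-1\big)$.*

*Proof.* For each interval $I$, define the random measure

$$\hat\mu_I(\omega)=\frac{|\{i:\omega_I^i=\omega\}|}{M\rho_I(\omega)}.$$

These measures are independent for distinct intervals, even overlapping ones. Since $Q_I=\rho_I\mu_I$, we have $\mathbb E\,\hat\mu_I=\mu_I$. Separating the pairs of equal and distinct sample indices gives

$$\mathbb E[\hat\mu_I(\omega)\hat\mu_I(\omega')]\le\mu_I(\omega)\mu_I(\omega')+\mathbf 1[\omega=\omega']\frac{\mu_I(\omega)}{M\rho_I(\omega)}.\tag{4}$$

Identify an itinerary $\sigma$ with its set of intervals $(u_j,u_{j+1})$. Their blocks partition the known arcs. Let $\Phi_\sigma$ be the indicator of acceptance with itinerary $\sigma$. Unrolling Algorithm 1 and applying Lemma 2 gives

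$$\hat c=\sum_\sigma\ \sum_{(\omega_I)_{I\in\sigma}}\Phi_\sigma\big((\omega_I)_{I\in\sigma}\big)\prod_{I\in\sigma}\hat\mu_I(\omega_I).$$

Every accepted configuration has exactly one itinerary, so $\mathbb E\,\hat c=g$.

Now expand $\hat c^2$ as a sum over two itineraries $\sigma,\sigma'$. The expectation of each term factors over the intervals. Apply (4) to each interval of $\sigma\cap\sigma'$ and multiply out. Group the resulting terms by the set $S$ of intervals for which the second summand of (4) is chosen. Once $S$ and the configurations $\omega_S=(\omega_I)_{I\in S}$ are fixed, the sums over $\sigma\supseteq S$ and $\sigma'\supseteq S$ separate. Each equals

$$g_S(\omega_S)=\Pr[\text{accepted with an itinerary containing }S\mid\omega_S].$$

The term $S=\emptyset$ is $g^2$. Therefore

$$\operatorname{Var}\hat c\le\sum_{S\ne\emptyset}M^{-|S|}\,\mathbb E\Big[\frac{g_S(\omega_S)^2}{\prod_{I\in S}\rho_I(\omega_I)}\Big].\tag{5}$$

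Here $S$ ranges over sets of non-overlapping intervals, and the expectation is under $\prod_{I\in S}\mu_I$.

List the intervals of $S$ from left to right as $(a_1,b_1),\dots,(a_m,b_m)$, and set $b_0=s$ and $a_{m+1}=t$. An itinerary containing $S$ implies $b_i\leadsto a_{i+1}$ for all $0\le i\le m$. These events depend on disjoint sets of arcs outside the blocks of $S$, so

$$g_S(\omega_S)\le\prod_{i=0}^mf(b_i,a_{i+1}).$$

By Lemma 2, $g_S(\omega_S)=0$ unless every $D(a_i,b_i)$ holds. Lemma 3 and (1) then give

$$\frac{g_S(\omega_S)}{\prod_{I\in S}\rho_I(\omega_I)}\le K^m\prod_{i=1}^mf(a_i,b_i)\prod_{i=0}^mf(b_i,a_{i+1})\le K^mc.$$

Substituting this in (5), we obtain

$$\operatorname{Var}\hat c\le c\sum_{S\ne\emptyset}(K/M)^{|S|}\Pr[\text{accepted with an itinerary containing }S].$$

An itinerary has fewer than $n$ intervals, so the sum is at most $g\big((1+K/M)^n-1\big)$. Finally, $g\le c$. $\square$

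### A.1 Theorem 1

*Proof.* Set

$$\xi=\varepsilon/10,\qquad\eta=\xi/n^2,\qquad M=\lceil16nK/\xi^2\rceil=O(k^7\varepsilon^{-4}).$$

First assume exact counts, samples and arithmetic.

By Hoeffding's inequality, the pilot frequency of $a\leadsto b$ differs from $f(a,b)$ by more than $\eta/2$ with probability at most $2e^{-M_0\eta^2/2}$. Take a union bound over all intervals and all $x$. With $M_0=O((k+\log(1/\delta))\eta^{-2})$, the decoder's set $\mathcal R$ is valid for every $x$, except with probability $\delta/4$. Fix pilot samples with this property.

For a fixed $x$, Lemma 4 gives

$$\operatorname{Var}\hat c\le c^2\big(e^{\xi^2/16}-1\big)\le\xi^2c^2/8.$$

By Chebyshev's inequality and Lemma 1,

$$(1-2\xi)c\le\hat c\le(1+\xi)c\tag{6}$$

holds with probability at least $7/8$. If $c=0$, then $\hat c=0$ almost surely and (6) also holds. For odd $J$, Hoeffding's inequality shows that the median of $J$ independent estimates violates (6) with probability at most $e^{-J/4}$. With $J=O(k+\log(1/\delta))$, the median satisfies (6) for all $2^k$ assignments, except with probability $\delta/4$.

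We now remove the exactness assumptions. Appendix B provides two things within the stated time:

- samples that can be coupled to agree with all the exact samples, except with probability $\delta/4$;
- approximations of all positive $q(a,b)$ within a factor $e^{\xi/n}$, except with probability $\delta/4$.

Using these approximations in (2) changes each weight by a factor of at most $e^{\xi/n}$. Each term of $\hat c$ is a product of fewer than $n$ weights, so $\hat c$ changes by a factor of at most $e^\xi$.

The decoder uses floating-point arithmetic without subtraction. Each term is affected by $O(n^2M)$ roundings, so mantissas of $O(\log(nM/\xi))$ bits keep the total rounding factor within $e^\xi$. Every positive $q(a,b)$ is at least the probability of one path, hence at least $2^{-N}$. Exponents of $O(\log(NnM))$ bits therefore suffice.

Both error factors carry over to the median. Since $1-2\xi\ge e^{-3\xi}$, the output is within a factor $e^{5\xi}=e^{\varepsilon/2}\le1+\varepsilon$ of $c(x)$. The total failure probability is at most $\delta$.

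Each table has $O(n^3M^2)$ traces of at most $n^2$ bits, which is $O(k^{19}\varepsilon^{-8})$ bits. The pilot traces take $O(M_0n^2)$ bits, and the counts take $O(n^2(\log N+\log(n/\xi)))$ bits. This gives the stated length. The decoder performs a reachability computation on at most $n$ terminals for each trace, and polynomially many further operations. $\square$

### A.2 Theorem 2

*Proof.* We encode each fractional parameter by a few Boolean ones. Let

$$B=\lceil8k/\varepsilon\rceil,\qquad\lambda=1-1/B,\qquad\ell=\lceil\log_2(NB+2)\rceil.$$

Then $1/B\le\ln(1/\lambda)\le2/B\le\varepsilon/(4k)$.

Replace each trainable arc by a chain consisting of one trainable *gate* arc followed by stages $j=0,\dots,\ell-1$. Stage $j$ is a trainable arc in parallel with a known arc of probability $\lambda^{2^j}$. Closing the gate blocks the chain. For $0\le i<2^\ell$, open the gate and close the trainable arc of stage $j$ exactly when bit $j$ of $i$ is 1. The chain can then be traversed with probability $\lambda^i$.

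A cycle through an arc of a chain would give a cycle through the original trainable arc, so the new network is feed-forward. It has $k(\ell+1)$ trainable arcs and encoding length $\mathrm{poly}(N,1/\varepsilon)$. Apply Theorem 1 to it with accuracy $\varepsilon/4$.

Given $w$, put $w'_e=0$ if $w_e=0$. Otherwise, put $w'_e=\lambda^i$, where $i\ge0$ is an integer within distance 1 of $\ln w_e/\ln\lambda$. Then $i\le NB+1<2^\ell$. Such an $i$ can be computed in the stated time from the exponent and the leading bits of $w_e$. The value $P_{w'}$ is a constant of the new network, and the decoder returns its approximation.

Each $w'_e$ is within a factor $e^{\varepsilon/(4k)}$ of $w_e$. As a function of one coordinate, $P_w$ is affine with nonnegative intercept and slope. Changing the coordinates one at a time therefore shows that $P_{w'}$ is within a factor $e^{\varepsilon/4}$ of $P_w$. The total factor is at most $(1+\varepsilon/4)e^{\varepsilon/4}\le1+\varepsilon$. $\square$

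### A.3 Theorems 3, 4 and 5

*Proof of Theorem 3.* Let $\mathcal S$ be a family of nonempty subsets of $\{1,\dots,k\}$. Use trainable arcs $(s,a_i)$ for $1\le i\le k$. For each $S\in\mathcal S$, add a vertex $z_S$, arcs $(a_i,z_S)$ of probability 1 for $i\in S$, and an arc $(z_S,t)$ of probability $1/2$. Identifying $x$ with a subset, we have

$$1-c(x)=2^{-h(x)},\qquad h(x)=|\{S\in\mathcal S:S\cap x\ne\emptyset\}|.$$

Since $(4/3)^2<2$, a $\frac13$-approximation of $1-c(x)$ determines the integer $h(x)$.

The number of members of $\mathcal S$ contained in a set $Y$ is $h(\{1,\dots,k\})-h(\overline Y)$. By Möbius inversion, $h$ determines $\mathcal S$. The $2^{2^k-1}$ families thus need distinct summaries, and one of these has at least $2^k-1$ bits. $\square$

*Proof of Theorem 4.* Let $k=2d$ and $\mathcal Z\subseteq\{0,1\}^d$. Take vertex-disjoint trainable arcs $e_{j,b}$ for $1\le j\le d$ and $b\in\{0,1\}$.

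For each $z\in\mathcal Z$ and $0\le j\le d$, add a path of two known arcs with a new middle vertex. It starts at the head of $e_{j,z_j}$, or at $s$ if $j=0$. It ends at the tail of $e_{j+1,z_{j+1}}$, or at $t$ if $j=d$. Its two arcs are controlled by the variables $y_{z,j}$ and $y_{z,j+1}$. Each variable is true with probability $\gamma=2^{-d(d+1)-3}$ and controls at most two arcs. The network is acyclic.

For $z\in\{0,1\}^d$, let $x(z)$ open exactly the trainable arcs $e_{j,z_j}$. A path from $s$ to $t$ uses $d+1$ of the added paths, belonging to words $z^0,\dots,z^d\in\mathcal Z$. If these words are all equal, then they equal $z$, and the path needs $d+2$ variables to be true. Otherwise it needs at least $d+3$. There are at most $2^{d(d+1)}$ choices of words. Hence

$$c(x(z))\ge\gamma^{d+2}\ \text{ if }z\in\mathcal Z,\qquad c(x(z))\le2^{d(d+1)}\gamma^{d+3}=\gamma^{d+2}/8\ \text{ if }z\notin\mathcal Z.$$

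Approximations within a factor 2 therefore determine $\mathcal Z$. There are $2^{2^d}$ choices of $\mathcal Z$, so some summary has at least $2^d$ bits. $\square$

*Proof of Theorem 5.* Put $d=k/2$ stages in series. Each stage has two parallel branches, and each branch is a trainable arc followed by a known arc of probability $1/2$. If $x$ enables one branch per stage, then $c(x)=2^{-d}$. If it enables all branches, then $c(x)=(3/4)^d$.

Consider a listed configuration that connects $s$ to $t$ when all branches are enabled. It also connects them for some $x$ that enables one branch per stage, so its weight is at most $(1+\varepsilon)2^{-d}$. The total weight of these configurations is at least $(3/4)^d/(1+\varepsilon)$. Dividing gives the bound. $\square$

## B Obtaining the Counts and Samples

We use Theorem 1 of [10]. Given a directed network with independent arcs of rational probabilities, two vertices and $\gamma\in(0,1)$, it estimates their reliability within a factor $1\pm\gamma$. It succeeds with probability at least $3/4$ and runs in time polynomial in the input length and $1/\gamma$. The median of $O(\log(1/\beta))$ runs fails with probability at most $\beta$. A graph search decides whether a reliability is zero. This gives the sets $\mathcal P_I$ and the $O(k^2)$ counts required in Appendix A.1.

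To sample from $\mu_I(\cdot\mid a\to b)$, we use the standard reduction from sampling to counting [13] and fix the arcs one at a time. Given the earlier choices, an arc of probability $p$ must be opened with probability

$$\frac{pR_1}{pR_1+(1-p)R_0}.$$

Here $R_1$ and $R_0$ are the probabilities of $a\to b$ with the earlier choices imposed and with this arc open or closed, respectively. Both are reliabilities, obtained by giving open arcs probability 1 and deleting closed ones.

Estimating each of them with relative error $\gamma$ and failure probability $\gamma$ produces a sample within total variation distance $O(\gamma N)$ of the exact distribution. Using finitely many random bits for each random choice, including those of the unconditioned samples, adds an error of the same order.

The summary needs $L\le M_0+Jn^2M$ samples. Choose $\gamma$ to be a sufficiently small constant multiple of $\delta/(NL)$. All samples can then be coupled to agree with exact ones, except with probability $\delta/4$. Since $k\le N$, the total running time is $\mathrm{poly}(N,1/\varepsilon,1/\delta)$.
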